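\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Sol}{\operatorname{Sol}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\nTr}{\overline{\mathrm{Tr}}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Or}{\mathcal O}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\newcommand{\cF}{\mathcal F}
\newcommand{\cD}{\mathcal D}
\newcommand{\sB}{\mathsf B}
\newcommand{\sM}{\mathsf M}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\BQP}{\mathsf{BQP}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\title{Computational hardness of Lindbladian learning\\ under unknown SPAM noise}
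\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local Lindbladians can be learned efficiently when state-preparation-and-measurement (SPAM) noise is known. When it is unknown and only single-qubit gates are trusted, experiments fix the generator up to a gauge, which complete positivity can sometimes remove. We prove that removing it is intractable in the worst case. We work on the $N$-qubit square grid, arbitrarily close to any efficiently specified bounded nearest-neighbor Hamiltonian, with arbitrarily weak single-qubit depolarizing SPAM noise. There we construct identifiable Lindbladians that $\Or(\log N)$ experiments determine to any fixed precision. Nevertheless, unless $\NP\subseteq\BQP$, no adaptive quantum polynomial-time learner can estimate the Hamiltonian on one edge to a certain precision that depends on the noise strengths but not on $N$.

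We also give a matching algorithm. Nearest-neighbor Lindbladians that are identifiable in a stable sense can be learned at fixed precision in nearly linear time on rings and strips, and in time $2^{\Or(\sqrt N)}$ on the square grid. The second bound is optimal under the quantum exponential time hypothesis. Finally, we show that boundary-induced gauge invariance is $\mathsf{coNP}$-hard to recognize, is undecidable for periodic families, and can be destroyed by a perturbation that is doubly exponentially small in $N$. These results answer negatively, in its general form, the open problem of Flammia, Sinha, and Tong on learning boundary-induced invariants.
\end{abstract}

\tableofcontents

\section{Introduction}

Calibrating a quantum device, or mitigating its errors, requires a model of its dynamics. For Markovian evolution of $N$ qubits this model is a Lindbladian,
\begin{equation}\label{eq:lind}
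\cL[\rho]=-\ii\sum_{P\ne I}h_P[P,\rho]+\sum_{U,V\neq I}\alpha_{U,V}\Bigl(U\rho V-\tfrac12\{VU,\rho\}\Bigr),
\end{equation}
where the sums run over Pauli operators and the Kossakowski matrix $(\alpha_{U,V})$ is positive semidefinite. If the generator is local on a lattice, and state preparation and measurement (SPAM) are ideal or calibrated, then $\Or(\log N)$ experiments and polynomial time suffice to learn every coefficient to fixed precision~\cite{franca,arad,mobus,zhou}.

SPAM noise is seldom known in advance. A similarity transformation of $\cL$ can then be absorbed into the initial state and the measurement without changing any outcome. This is the gauge freedom of gate set tomography~\cite{nielsen}. Flammia, Sinha, and Tong~\cite{FST} analyzed it for local Lindbladians with trusted single-qubit gates. They determined which components are invariant for every generator, learned these efficiently, and showed that the others are generically ambiguous.

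They also observed that positivity can restore what the gauge takes away. If the Kossakowski matrix is singular, a gauge transformation may lead out of the set of physical generators, so that further coefficients are determined. They called this \emph{boundary-induced gauge invariance} and gave two sufficient conditions for it. As a central open problem, they asked for efficient protocols that learn such invariants, and for bounds on the effect of small dissipative perturbations. Behind this lies a basic question:

\begin{quote}
\emph{If a few experiments determine a local Lindbladian in spite of unknown SPAM noise, can the Lindbladian also be found efficiently?}
\end{quote}

\subsection{Our results}

We show that the answer is no in two dimensions, unless $\NP\subseteq\BQP$, and yes in one dimension. Throughout, the learner trusts only single-qubit gates. To make the premise of the question precise, we call a Lindbladian \emph{stable} if every physical nearest-neighbor generator that matches it locally to within $\Delta$, up to a bounded gauge, is $\Or(\sqrt\Delta)$-close to it (Definition~\ref{def:stable}).

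\paragraph{A computational error floor.}
Our main result is that identifiability and good conditioning do not imply efficient learnability, even for a nearly ideal device.

\begin{theorem}[Hardness of learning, informal version of Theorem~\ref{thm:hard}]
Fix an efficiently specified bounded nearest-neighbor Hamiltonian $H_0$ on each square grid. Fix a small constant $\gamma>0$, and a constant $\eta>0$ that is at most a small multiple of $\gamma$. There is a family of nearest-neighbor Lindbladians within $\Or(\gamma)$ of $-\ii[H_0,\cdot]$, with unknown single-qubit depolarizing SPAM noise of strength at most $2\eta$, such that:
\begin{enumerate}
\item each is identifiable and stable, so $\widetilde\Or(\epsilon^{-4}\log N)$ experiments determine all its coefficients to error $\epsilon$;
\item unless $\NP\subseteq\BQP$, no adaptive quantum polynomial-time learner estimates the Hamiltonian coefficients on one designated edge to error $c\gamma\eta$, where $c>0$ is an absolute constant.
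\end{enumerate}
\end{theorem}

If $H_0$ has couplings of order one, the same hardness holds for estimating all coefficients on the edge to within a small multiple of $\eta$. An estimator that simply ignores preparation noise has error $\Or(\eta)$. On this family, that estimator is therefore optimal in polynomial time up to a constant factor, although the data permit arbitrarily small error.

The difficulty extends beyond the boundary of the physical set. Even for interior points, it is hard to output \emph{any} physical Lindbladian that fits the true one up to gauge (Corollary~\ref{cor:interior}).

\paragraph{A matching algorithm.}
The next result allows arbitrarily correlated SPAM noise, provided that it leaves a nonvanishing signal on every set of three qubits.

\begin{theorem}[Upper bounds, informal version of Theorem~\ref{thm:upper} and Corollary~\ref{cor:iff}]
At fixed precision, stable nearest-neighbor Lindbladians can be learned from $\Or(\log N)$ experiments. The running time is nearly linear on rings and strips of constant width, and $2^{\Or(\sqrt N)}$ on square grids. On square grids, quantum polynomial time suffices if and only if $\NP\subseteq\BQP$, and time $2^{o(\sqrt N)}$ would give subexponential quantum algorithms for 3SAT.
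\end{theorem}

\paragraph{Boundary-induced gauge invariance.}
One might hope to extend the sufficient conditions of~\cite{FST} to a complete and efficient criterion, with a perturbation bound that is uniform in the system size. The following theorem limits both hopes. Invariance refers here to gauges with positive factors.

\begin{theorem}[Recognition and fragility, informal version of Theorems~\ref{thm:decide} and~\ref{thm:fragile}]
It is $\mathsf{coNP}$-hard to decide whether a Hamiltonian coefficient of a given nearest-neighbor Lindbladian on a square grid is gauge invariant. For a periodic Lindbladian given by its unit cell, it is undecidable whether invariance holds on every torus. On a ring, there is a Lindbladian all of whose coefficients are gauge invariant, but for which one added Pauli error of rate less than $2^{-2^N}$ creates an ambiguity of constant size.
\end{theorem}

\paragraph{Proof ideas.}
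The local gauge has one positive parameter $x_i$ per qubit, which divides the SPAM error of that qubit between preparation and readout. We first build a generator in which one Pauli error is absent on each edge. Positivity forces the corresponding row of the Kossakowski matrix to vanish, and we arrange for one entry of this row to be a Laurent polynomial in $x_i,x_j$. The physical gauges are then exactly the solutions of a polynomial system, which can encode any Boolean circuit.

This alone does not make learning hard. The device operates in a physical gauge, and a long, carefully chosen experiment might help to find that gauge. The reduction must reproduce every experiment without knowing the solution. We achieve this with a gauge that changes in time. Weak depolarizing noise lets each qubit change its gauge frequently, whereas the constraint on an edge matters only at rare random moments. The constraints then split into space-time clusters of logarithmic size, and each cluster is solved separately.

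\subsection{Related work on learnability and hardness}

Table~\ref{tab} places our bounds beside the earlier algorithms.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
\textbf{Work}&\textbf{SPAM}&\textbf{Target}&\textbf{Time}\\
\midrule
\cite{arad,mobus,zhou}&Ideal or known&All coefficients&$\mathrm{poly}(N)$\\
\cite{FST}&Unknown&Universally invariant components&$\mathrm{poly}(N)$\\
This work&Unknown&Stable generators, ring or strip&$\widetilde\Or(N)$\\
This work&Unknown&Stable generators, square grid&$2^{\Theta(\sqrt N)}$\\
\bottomrule
\end{tabular}
\caption{Learning lattice Lindbladians to a small fixed precision with single-qubit control. The lower bound in the last row assumes the quantum exponential time hypothesis, namely that 3SAT requires exponential time on a quantum computer.}
\label{tab}
\end{table}

\paragraph{Identifiability under unknown SPAM.}
For Pauli noise on Clifford gates, the learnable parameters form the cycle space of a graph~\cite{chen}. Sinha~\cite{sinha} treats sparse Lindbladians with trusted multiqubit gates. Xu, Liu, and Chen~\cite{xu} extend the cycle description to general channels and Lindbladians. They also show that closeness to a known Hamiltonian, or a restricted set of jump operators, makes further coefficients learnable. In these works and in~\cite{FST}, the obstruction to learning is a lack of information. In our hard family the information is present.

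\paragraph{Hardness of fitting quantum models.}
The poor interaction between complete positivity and gauge freedom is a known practical difficulty~\cite{nielsen}. Cubitt, Eisert, and Wolf~\cite{cubitt} proved that it is NP-hard to decide whether a given channel is generated by a Lindbladian. Stark~\cite{stark} proved that it is NP-hard to find a quantum model of least dimension for given data. In both problems the data are fixed and the matrices are written out in full. The first kind of hardness comes from branches of the logarithm, which short-time experiments avoid. Our learner chooses its own experiments, and the same generators are easy to learn once SPAM is calibrated. We know of no earlier hardness result of this kind.

\paragraph{Borrowed techniques.}
We take the gauge framework and derivative estimation from~\cite{FST}. Our Boolean gadgets resemble Saxe's embeddings of graphs in a line~\cite{saxe}, and use one-in-three clauses~\cite{schaefer} and a standard planar crossover~\cite{mccoll}. Percolation arguments for noisy circuits appear in~\cite{aharonov}, where noise destroys entanglement. Our clusters have a different role, since the simulated state can remain entangled across them. Tilings have been used before to prove undecidability in many-body physics~\cite{gap}, and repeated squaring is a known source of poor error bounds in semidefinite programming~\cite{sturm}.

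\section{Preliminaries}

Pauli operators are tensor products of $I,X,Y,Z$. We write $P\star Q$ for the product with its phase removed, $\nTr$ for the normalized trace, and $Z_S=\prod_{i\in S}Z_i$. The symbol $U\cdot V$ denotes the map $\rho\mapsto U\rho V$. A superoperator $\mathcal A$ has a transfer matrix $T_{P,Q}(\mathcal A)=\nTr[P\mathcal A[Q]]$ and a $\chi$ matrix defined by $\mathcal A=\sum\chi_{U,V}\,U\cdot V$. On $n$ qubits, the two are related by
\begin{equation}\label{eq:unit}
E_{P,Q}[\rho]:=P\,\nTr[Q\rho]=4^{-n}\sum_R RQ\,\rho\,RP .
\end{equation}
Hence, for each Pauli $W$, the entries $\chi_{U,V}$ with $U\star V=W$ depend only on the entries $T_{P,Q}$ with $P\star Q=W$. We call these entries the \emph{sector} $W$. The single-qubit map $\cD_\mu=\mu\,\id+(1-\mu)E_{I,I}$ is a depolarizing channel of strength $1-\mu$ when $0\le\mu\le1$.

A \emph{generator} is a Hermiticity-preserving, trace-annihilating superoperator. It has a unique expansion~\eqref{eq:lind}, with $\alpha_{U,V}=\chi_{U,V}$ and $h_P=\operatorname{Im}\chi_{I,P}$. It is a Lindbladian, or \emph{physical}, exactly when $(\alpha_{U,V})\succeq0$. We write $\|\cL\|$ for the largest modulus of a coefficient $h_P$ or $\alpha_{U,V}$. The supports of these coefficients are $\supp P$ and $\supp U\cup\supp V$.

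A \emph{lattice} $G$ is a rectangular grid with sides at least two, a square torus with side at least four, or a ring of length at least four. Each is triangle-free, with degrees between two and four. Let $\mathcal V_G$ be the space of sums of two-qubit generators on the edges of $G$. A \emph{nearest-neighbor Lindbladian} is a sum over edges of two-qubit Lindbladians $\cL_e$ with $\|\cL_e\|\le1$.

\begin{fact}\label{fact:local}
Let $\cL\in\mathcal V_G$.
\begin{enumerate}
\item[(i)] Suppose $P,Q$ differ on both ends of an edge $e$ and agree elsewhere. Then $T_{P,Q}(\cL)$ depends only on the restrictions of $P,Q$ to $e$, and only on coefficients with support $e$.
\item[(ii)] Let $j,l$ be distinct neighbors of $i$, and put $t_S=T_{Z_iZ_S,Z_S}(\cL)$. Then $t_{\{j,l\}}-t_{\{j\}}-t_{\{l\}}+t_\varnothing=0$.
\item[(iii)] Each coefficient of $\cL$ is a linear combination, with bounded weights, of $\Or(1)$ entries $T_{P,Q}(\cL)$ in which $P$ and $Q$ are supported in a common edge.
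\end{enumerate}
\end{fact}

\begin{proof}
For (i), any term with a different support acts as the identity on one end of $e$ and contributes zero. For (ii), an edge that contributes to $t_S$ contains $i$, so it misses $j$ or $l$, and its contributions cancel. For (iii), the transfer entries on an edge $e$ determine, by~\eqref{eq:unit}, the sums $\sum_W\chi_{U\otimes W,V\otimes W}$, where $U,V$ act on $e$ and $W$ on its complement. If $\supp U\cup\supp V=e$, only $W=I$ contributes. If this support is one vertex, the other contributions are $\Or(1)$ coefficients supported on neighboring edges, which can be subtracted.
\end{proof}

\section{Problem setup}

A \emph{model} $\sM=(\cL,\rho_0,\mathcal E)$ consists of a Lindbladian, an initial state, and a measurement-noise channel. An \emph{experiment} prepares $\rho_0$, alternates layers of single-qubit unitaries with evolutions $e^{t\cL}$, applies $\mathcal E$, and measures all qubits in the computational basis. A \emph{learner} is a quantum algorithm that chooses classical descriptions of experiments adaptively and receives their outcomes. Its running time includes the number of layers and the total evolution time.

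Define $s_S=\Tr[Z_S\rho_0]$ and $m_S=\nTr[Z_S\mathcal E^\dagger[Z_S]]$. The model has \emph{visibility} $r$ if $s_S,m_S\ge r$ whenever $|S|\le3$. This follows from the SPAM assumption of~\cite{FST} with locality three. We fix $r\in(0,1/2]$, and constants in estimation bounds may depend on it. When a Pauli appears as a subscript in place of a set, it stands for its support.

Two models are \emph{indistinguishable} if they give the same distribution in every experiment. A model is \emph{identifiable} if every model of positive visibility that is indistinguishable from it has the same Lindbladian. The competing model need not be local.

A \emph{gauge} is a map $\mathcal G[P]=g_{\supp P}P$ with $g_\varnothing=1$ and all $g_S>0$. It commutes with single-qubit unitaries. A coefficient is \emph{gauge invariant at} $\cL$ if it has the same value for every physical generator of the form $\mathcal G\cL\mathcal G^{-1}$. This is the notion studied in~\cite[Section~6]{FST} for positive gauge factors. For $x\in\mathbb R_{>0}^N$, we write
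\[
\mathcal S_x=\bigotimes_i\cD_{x_i},\qquad \mathcal A^x=\mathcal S_x\,\mathcal A\,\mathcal S_x^{-1}.
\]
These product gauges preserve $\mathcal V_G$.

\begin{definition}[Compatibility and stability]\label{def:stable}
A set of qubits is \emph{small} if it lies in a connected set of three vertices. A pair $(P,Q)$ is \emph{local} if $\supp P\cup\supp Q$ is small. For $0\le\Delta\le1$, a Lindbladian $\cL'\in\mathcal V_G$ is \emph{$\Delta$-compatible} with $\cL$ if there are numbers $g_S\in[r,1/r]$, indexed by small sets and with $g_\varnothing=1$, such that
\begin{equation}\label{eq:compat}
\Bigl|T_{P,Q}(\cL')-\frac{g_P}{g_Q}\,T_{P,Q}(\cL)\Bigr|\le\Delta\qquad\text{for all local pairs}.
\end{equation}
We call $\cL$ \emph{$K$-stable} if $\|\cL'-\cL\|\le K\sqrt\Delta$ for all such $\Delta$ and $\cL'$.
\end{definition}

The following standard signals connect this definition to experiments.

\begin{lemma}\label{lem:signal}
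Apply a uniformly random layer of single-qubit Clifford gates, evolve for time $t$, apply a second independent layer, and measure. For each pair $P,Q$, the record determines a random variable of modulus at most $3^{|\supp P|+|\supp Q|}$ with mean
\[
F_{P,Q}(t)=m_P\,T_{P,Q}(e^{t\cL})\,s_Q .
\]
\end{lemma}

\begin{proof}
For a random single-qubit Clifford channel $\mathcal U$ and nonidentity Paulis $\sigma,\sigma'$, Schur orthogonality gives $\mathbb E[\mathcal U]=E_{I,I}$ and $\mathbb E[3T_{\sigma,\sigma'}(\mathcal U)\,\mathcal U]=E_{\sigma,\sigma'}$. Multiply the measured parity on $\supp P$ by the weights that make the first layer average to $E_{Q,Z_{\supp Q}}$ and the second to $E_{Z_{\supp P},P}$.
\end{proof}

\section{Learning by constraint satisfaction}

We first show that few experiments suffice, so that any remaining difficulty is computational.

\begin{theorem}\label{thm:upper}
Let $\cL$ be a nearest-neighbor Lindbladian in a model of visibility $r$, and let $\Delta,\delta\in(0,1/2)$. From $\widetilde\Or(\Delta^{-2}\log(N/\delta))$ nonadaptive experiments of duration $\Or(1)$, one can efficiently construct an $\NP$ search problem with the following property. With probability at least $1-\delta$ it has a solution, and every solution specifies a Lindbladian that is $\Delta$-compatible with $\cL$. The problem can be solved in time $N\Delta^{-\Or(w)}$ on a grid of width $w$, and in time $N\Delta^{-\Or(1)}$ on a ring.
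\end{theorem}

\begin{proof}
We use two results of~\cite[Section~5.2.2 and Appendix~A]{FST}. First, $\|(\cL^\dagger)^k[P]\|_\infty\le k!\,C^{k+1}$ for Paulis of bounded weight, with $C$ independent of $N$. Thus the signals of local pairs are analytic and uniformly bounded on a disc of constant radius. Second, the derivative at zero of such a function can be estimated to error $\xi$, with failure probability $\delta'$, from $\Or(\xi^{-2}\log^4(2/\xi)\log(1/\delta'))$ bounded unbiased samples. The sampling times are $\Or(1)$ and do not depend on the function.

All $\Or(N)$ local pairs share the same experiments, and $F_{P,P}(0)\ge r^2$. A union bound therefore gives estimates $\widehat T_{P,Q}$, each within $\xi$ of
\begin{equation}\label{eq:dressed}
\frac{F_{P,Q}'(0)}{F_{P,P}(0)}=\frac{s_Q}{s_P}\,T_{P,Q}(\cL).
\end{equation}

The search problem has two kinds of unknowns. For each nonempty small set there is a number $s'_S$ in a $\xi$-net of $[r,1]$, and $s'_\varnothing=1$. For each edge there is an element $\cL'_e$ of a rational $\xi$-net of the two-qubit Lindbladians of norm at most one. The constraints are
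\[
\Bigl|T_{P,Q}\Bigl(\sum_e\cL'_e\Bigr)-\frac{s'_P}{s'_Q}\,\widehat T_{P,Q}\Bigr|\le C'\xi\qquad\text{for all local pairs}.
\]
For a large enough constant $C'$, rounding the true model gives a solution. Any solution satisfies~\eqref{eq:compat} with $g_S=s'_S/s_S$ and error $\Or(\xi)$. We take $\xi$ to be a small multiple of $\Delta$.

Each unknown has $\xi^{-\Or(1)}$ possible values. An edge disjoint from $\supp P$ contributes nothing to $T_{P,Q}$, so each constraint has bounded diameter. Dynamic programming along the grid, storing the unknowns of $\Or(1)$ consecutive columns, gives the stated time. A ring can be folded into a strip of width two.
\end{proof}

If $\cL$ is $K$-stable, the choice $\Delta=(\epsilon/K)^2$ recovers all its coefficients to error $\epsilon$. If the $s_S$ are known, no search is needed, since~\eqref{eq:dressed} and Fact~\ref{fact:local}(iii) give the coefficients directly. If they are unknown but equal to $1-\Or(\eta)$, replacing them by one adds an error of $\Or(\eta)$.

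\section{Prescribing the set of physical gauges}\label{sec:compile}

We now construct generators whose physical gauges are the solutions of a given system of equations. Put $\kappa=10^{-3}$, let $c_0$ be a sufficiently small absolute constant, and fix
\begin{equation}\label{eq:params}
0<\gamma\le c_0,\quad 0<\eta\le c_0\gamma,\quad \sB=[(1+\eta)^{-1},1+\eta],\quad \mu=(1+\eta)^{-2},\quad \nu=\frac{\gamma}{1-\mu}.
\end{equation}
Let $H_0$ be a Hamiltonian with one-qubit and nearest-neighbor terms, whose coefficients have modulus at most $1/2$.

\begin{definition}[Edge system]
An \emph{edge system} $p$ assigns to each edge $e=(i,j)$ a Laurent polynomial
\[
p_e(x)=\sum_{a,b\in\{-1,0,1\}}c^e_{ab}\,\ii^{|a|+|b|}\,x_i^ax_j^b,\qquad c^e_{ab}\in[-1,1],\quad c^e_{-1,-1}=0 .
\]
We write $\Sol(p)$ for the set of common zeros in $\mathbb R_{>0}^N$.
\end{definition}

Thus each edge carries two real equations, either of which may be trivial. The \emph{even} equation sets a linear combination of $1,\ x_ix_j,\ x_i/x_j,\ x_j/x_i$ to zero. The \emph{odd} equation does the same for $x_i,\ 1/x_i,\ x_j,\ 1/x_j$. We rescale equations when needed to meet the coefficient bound.

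\subsection{The construction}

By the singular value decomposition, we can rotate the Pauli axes at the two ends of an edge $e$ so that the two-body part of $H_0$ on $e$ is
\[
H_e=J_1XX+J_2YY+J_3ZZ,\qquad J_3\ge|J_1|,|J_2| .
\]
We call these axes the \emph{frame of $e$}, and define all maps indexed by $e$ in this frame. Different edges may use different frames. A change of frame mixes only Paulis with equal support, so it commutes with every gauge.

Define the single-qubit maps
\[
\mathcal Q_1=-4E_{Z,I},\quad \mathcal Q_0=4E_{X,Y},\quad \mathcal Q_{-1}=4E_{I,Z},\quad \mathcal W_\sigma=-\ii[\sigma,\cdot],\quad \mathcal R=E_{I,I}+\tfrac12E_{Z,I}.
\]
Equation~\eqref{eq:unit} gives
\begin{equation}\label{eq:entries}
\mathcal Q_a^x=x^a\mathcal Q_a,\qquad \chi_{X,Y}(\mathcal Q_a)=\ii^{|a|},\qquad \chi_{I,Z}(E_{Z,I})=\chi_{I,Z}(E_{I,Z})=\tfrac14 .
\end{equation}
Each $\mathcal Q_a$ lies in sector $Z$. The map $\mathcal W_\sigma$ is fixed by the gauge, and its only nonzero $\chi$ entries are $\chi_{I,\sigma}=\ii$ and $\chi_{\sigma,I}=-\ii$.

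On each edge, set
\begin{align*}
\Psi_e&=\frac1{15}\sum_{U\ne XX}U\cdot U,&
\mathcal A_e&=E_{Z,I}\otimes\mathcal W_Z+\mathcal W_Z\otimes E_{Z,I},\\
\mathcal C_e&=\sum_{a,b}c^e_{ab}\,\mathcal Q_a\otimes\mathcal Q_b,&
\Phi_e&=\Psi_e+\kappa\,\mathcal C_e .
\end{align*}
The channel $\Psi_e$ applies a random two-qubit Pauli other than $XX$. The map $\mathcal C_e$ encodes the equation, and it annihilates the trace because $c^e_{-1,-1}=0$. Our generator is
\begin{equation}\label{eq:K}
\begin{aligned}
\cK&=\cF+\gamma\sum_e(\Phi_e-\id)+\nu\sum_i(\cD_{\mu,i}-\id),\\
\cF&=-\ii[H_0,\cdot]+\gamma\sum_i(\mathcal R_i-\id)+\gamma\sum_e(\Psi_e-\id+\kappa\mathcal A_e).
\end{aligned}
\end{equation}
The terms $\mathcal R_i$ are written in the laboratory frame. Together with the $\mathcal A_e$, they will rule out gauges that are not products. The generator $\cK$ belongs to $\mathcal V_G$, but it need not be physical.

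\begin{lemma}\label{lem:phys}
The following statements hold, with coefficients on $e=(i,j)$ taken in the frame of $e$.
\begin{enumerate}
\item[(a)] For $x\in\sB^N$, the generator $\cF^x$ is a sum of one- and two-qubit Lindbladians.
\item[(b)] If $x_i,x_j\in\sB$ and $p_e(x)=0$, then $\Phi_e^x$ is a channel.
\item[(c)] For all $x\in\mathbb R_{>0}^N$, we have $\alpha_{XX,XX}(\cK^x)=0$ and $\alpha_{XX,YY}(\cK^x)=\gamma\kappa\,p_e(x)$.
\item[(d)] If $p_e$ does not involve $x_j$, then for a function $u_e$ that is $\Or(1)$-Lipschitz on $\sB$,
\[
h_{ZZ}(\cK^x)=u_e(x_i)+\tfrac14J_3\,(x_j+1/x_j)+\tfrac14\gamma\kappa\,x_j .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Pi$ be the projection that removes the coordinate $XX$, so that $\chi(\Psi_e)=\Pi/15$. Pauli channels are fixed by every gauge. Since $\frac12\{\sigma,\cdot\}=E_{\sigma,I}+E_{I,\sigma}$, we have
\begin{equation}\label{eq:Hx}
(-\ii[\sigma\otimes\sigma,\cdot])^x=(x_iE_{\sigma,I}+x_i^{-1}E_{I,\sigma})\otimes\mathcal W_\sigma+\mathcal W_\sigma\otimes(x_jE_{\sigma,I}+x_j^{-1}E_{I,\sigma}).
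\end{equation}
For $\sigma\ne X$, row $XX$ of its $\chi$ matrix vanishes because of the factor $\mathcal W_\sigma$. For $\sigma=X$, the map lies in sector $XX$, so that row has an entry only in column $II$. In both cases row and column $XX$ of the Kossakowski matrix vanish. The same is true for $\mathcal A_e^x$.

For $x_i,x_j\in\sB$, the Kossakowski matrix of $(-\ii[H_e,\cdot])^x$ has operator norm $\Or(\eta)$, since it vanishes at $x_i=x_j=1$. That of $\mathcal A_e^x$ has norm at most one. The term of $\cF^x$ on $e$ therefore has Kossakowski matrix at least
\begin{equation}\label{eq:buffer}
\bigl(\gamma/15-\gamma\kappa-\Or(\eta)\bigr)\Pi\succeq(\gamma/30)\,\Pi .
\end{equation}
One-qubit Hamiltonian terms are fixed by the gauge, and $\mathcal R_i^x$ resets qubit $i$ to the state $I/2+x_iZ/4$. This proves (a).

The map $\mathcal C_e^x$ lies in sector $ZZ$. By~\eqref{eq:entries}, the only entry in its row $XX$ is $\chi_{XX,YY}=p_e(x)$. With the preceding observations this proves (c). Each $\chi(\mathcal Q_a\otimes\mathcal Q_b)$ has norm one, so $\chi(\mathcal C_e^x)$ has norm at most $32$ on $\sB^2$. Hence
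\begin{equation}\label{eq:buffer2}
\Pi\,\chi(\Phi_e^x)\,\Pi\succeq\Pi/30 .
\end{equation}
If $p_e(x)=0$, the remaining row and column vanish. Since $\Phi_e^x$ preserves the trace, (b) follows.

For (d), compute $\operatorname{Im}\chi_{II,ZZ}$ using~\eqref{eq:entries} and~\eqref{eq:Hx}. The Hamiltonian contributes $\frac14J_3(x_i+1/x_i+x_j+1/x_j)$, and $\mathcal A_e$ contributes $\frac14\gamma\kappa(x_i+x_j)$. The contribution of $\mathcal C_e$ depends only on $x_i$.
\end{proof}

For $x\in\sB^N$, define the SPAM operations
\begin{equation}\label{eq:spam}
\rho_x=\bigotimes_i\cD_{x_i/(1+\eta)}\bigl[|0\rangle\langle0|\bigr],\qquad
\mathcal E_x=\bigotimes_i\cD_{1/(x_i(1+\eta))}.
\end{equation}
All multipliers lie in $[\mu,1]\subseteq[1-2\eta,1]$, so the visibility is at least $1/2$. If also $x\in\Sol(p)$, Lemma~\ref{lem:phys} shows that $\sM_x=(\cK^x,\rho_x,\mathcal E_x)$ is a model. Since $\nu(\cD_\mu-\id)=\gamma(E_{I,I}-\id)$, we have $\|\cK^x+\ii[H_0,\cdot]\|=\Or(\gamma)$. Assigning each one-qubit term to an incident edge shows that $\cK^x$ is a nearest-neighbor Lindbladian. All the models $\sM_x$ are indistinguishable, because the factors $\mathcal S_x$ cancel in every experiment.

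\subsection{Excluding all other models}

\begin{lemma}\label{lem:rigid}
Let $x\in\Sol(p)\cap\sB^N$, and let $\cL'$ be $\Delta$-compatible with $\cL=\cK^x$ through the numbers $g_S$. Put $y_i=g_{\{i\}}x_i$. Then, for a constant $C$ depending only on $\gamma$ and $r$,
\[
\|\cL'-\cK^y\|\le C\Delta,\qquad \max_e|p_e(y)|\le C\sqrt\Delta .
\]
\end{lemma}

\begin{proof}
Write $\approx$ for equality up to $C\Delta$, where $C$ may grow from line to line, and abbreviate $g_{\{i,j\}}$ to $g_{ij}$. Inequality~\eqref{eq:compat} holds in rotated frames at the cost of a constant factor.

Fix a vertex $i$ and two distinct neighbors $j,l$. In the frame of the edge $\{i,j\}$,
\begin{equation}\label{eq:create}
T_{Z_iY_j,X_j}(\cK^x)=2x_i(J_3+\gamma\kappa)\ge\gamma\kappa .
\end{equation}
Indeed, $\mathcal W_Z[X]=2Y$ gives the contributions of~\eqref{eq:Hx} and $\mathcal A_e$, and $\mathcal C_e$ contributes nothing because each $\mathcal Q_a$ annihilates $X$. By Fact~\ref{fact:local}(i), appending $Z_l$ to both Paulis leaves this entry unchanged, both for $\cL$ and for $\cL'$. Apply~\eqref{eq:compat} to the two entries and divide by~\eqref{eq:create}. Doing the same on the edge $\{i,l\}$, we obtain
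\[
\frac{g_{ij}}{g_j}\approx\bar g\approx\frac{g_{il}}{g_l},\qquad\text{where }\bar g=\frac{g_{ijl}}{g_{jl}} .
\]

Now use the laboratory frame, and let $t_S$ be the entries of $\cL$ in Fact~\ref{fact:local}(ii). Applying that identity first to $\cL'$ and then to $\cL$ gives
\[
0\approx\bar g\,(t_{\{j,l\}}-t_{\{j\}}-t_{\{l\}})+g_it_\varnothing=(g_i-\bar g)\,t_\varnothing .
\]
Only the resets contribute to the weight-one part of $\cL[I]$, so $t_\varnothing=\gamma x_i/2$. We conclude that $g_{ij}\approx g_ig_j$ on every edge. The transfer entries of $\cL'$ and $\cK^y$ on each edge therefore agree up to $C\Delta$, and Fact~\ref{fact:local}(iii) gives the first bound.

By Lemma~\ref{lem:phys}(c), the coefficients of $\cL'$ on $e$ satisfy $\alpha'_{XX,XX}\approx0$ and $\alpha'_{XX,YY}\approx\gamma\kappa\,p_e(y)$. Positivity gives $|\alpha'_{XX,YY}|^2\le\alpha'_{XX,XX}\,\alpha'_{YY,YY}\le C\Delta$, which proves the second bound.
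\end{proof}

\begin{theorem}[Physical gauges are solutions]\label{thm:compile}
Suppose $\Sol(p)\subseteq\sB^N$ and $x\in\Sol(p)$. For an arbitrary $N$-qubit Lindbladian $\cL'$, the following are equivalent:
\begin{enumerate}
\item $\cL'=\cK^y$ for some $y\in\Sol(p)$;
\item $\cL'=\mathcal G\cK^x\mathcal G^{-1}$ for some gauge $\mathcal G$;
\item $\cL'$ belongs to a model of positive visibility that is indistinguishable from $\sM_x$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first statement implies the others, through a product gauge and the model $\sM_y$. Under the third, the two models have the same signals $F_{P,Q}$ for all $P,Q$. Their values at zero give $m'_Ss'_S=m_Ss_S>0$ for every $S$. Their derivatives then give
\begin{equation}\label{eq:exact}
T_{P,Q}(\cL')=\frac{g_P}{g_Q}\,T_{P,Q}(\cK^x)\qquad\text{for all }P,Q,
\end{equation}
where $g_S=s'_S/s_S$ is nonzero, and is positive on small sets. The second statement also gives~\eqref{eq:exact}. It remains to deduce the first statement from~\eqref{eq:exact}.

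We claim that $\cL'\in\mathcal V_G$. As in~\cite[Section~6]{FST}, the rescaling~\eqref{eq:exact} fixes sector $I$ and creates no new sectors. Thus every Hamiltonian term of $\cL'$ is supported in an edge, and the diagonal of the Kossakowski matrix is unchanged. By positivity, $\alpha'_{U,V}\ne0$ requires each of $U$, $V$, and $U\star V$ to be supported in an edge. Every qubit of $S=\supp U\cup\supp V$ lies in at least two of these three supports, so $|S|\le3$. If $|S|=3$, the supports form a triangle, which is impossible. If $|S|=2$, one of them equals $S$, so $S$ is an edge. This proves the claim.

For a sufficiently small value of $r$, the generator $\cL'$ is now $0$-compatible with $\cK^x$. Lemma~\ref{lem:rigid} gives $\cL'=\cK^y$ with $y\in\Sol(p)$.
\end{proof}

\section{Simulating experiments without a physical gauge}

The generator $\cK$ can be written down without solving $p$, but it cannot be run directly if it is unphysical. We show that its experiments can nevertheless be sampled efficiently. Here $\gamma,\eta$ are fixed rational numbers, and $H_0,p$ have rational coefficients. The edge frames are then algebraic of bounded degree, and can be computed to any required precision in polynomial time.

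\begin{theorem}[Simulation]\label{thm:sim}
Fix a finite set $\Lambda\subset\sB$ of rational numbers. There is a quantum algorithm that takes $H_0$, $p$, $\delta>0$, and an experiment of total duration $t$, and runs in time polynomial in the input length, $t$, and $1/\delta$. Whenever $p$ has a solution $x\in\Lambda^N$, its output is within total variation distance $\delta$ of the outcome of that experiment on $\sM_x$. The solution $x$ is not part of the input.
\end{theorem}

Draw a time line $[0,t]$ for each qubit. Place \emph{cuts} on each line at rate $\nu$, and \emph{bridges} on each edge at rate $\gamma$, according to independent Poisson processes. The cuts divide the lines into \emph{segments}. A bridge joins the segments of its two qubits that contain its time. A \emph{cluster} is a connected component of segments. Cuts are much more frequent than bridges, since $\nu\ge\gamma/(2\eta)$. This gives the following bound, proved in Appendix~\ref{app}.

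\begin{lemma}\label{lem:cluster}
The probability that some cluster has at least $k$ bridges is at most $N(1+\nu t)2^{-k}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
After the factors $\mathcal S_x$ cancel, the probability of an outcome $b$ is given by the usual formula with generator $\cK$, and with $\cD_{1/(1+\eta)}$ on each qubit at the beginning and at the end. The Dyson expansion of~\eqref{eq:K} around $\cF$ gives
\[
\Pr[b]=\mathbb E_\omega\,\pi_\omega(b).
\]
Here $\omega$ is the configuration of cuts and bridges. The quantity $\pi_\omega(b)$ is obtained by applying $\cD_\mu$ at each cut, $\Phi_e$ at each bridge, and the evolution generated by $\cF$ in between, with the control layers left in place. This is an identity of linear maps and does not require positivity.

Fix $\omega$. Label every segment with an element of $\Lambda$, in such a way that the two labels at each bridge satisfy the equation $p_e=0$ of its edge. Such a labeling exists, because we could give each segment of qubit $i$ the label $x_i$. Different clusters share no constraints. We can therefore find a valid labeling by exhaustive search in each cluster, with at most $|\Lambda|^{k+1}$ trials for a cluster with $k$ bridges. The result need not be constant along a time line.

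Let $y(\tau)\in\Lambda^N$ list the labels at time $\tau$. Insert $\mathcal S_{y(\tau)}^{-1}\mathcal S_{y(\tau)}$ between consecutive operations in $\pi_\omega(b)$. The value does not change, the control layers are unaffected, and the other operations become:
\begin{itemize}
\item $\cD_{y_i(0)/(1+\eta)}$ at preparation and $\cD_{1/(y_i(t)(1+\eta))}$ at measurement;
\item evolution under $\cF^{y(\tau)}$ between events;
\item $\Phi_e^{y(\tau)}$ at a bridge;
\item $\cD_{\mu y'/y}$ at a cut where the label changes from $y$ to $y'$.
\end{itemize}
All of these are channels. For the second and third this is Lemma~\ref{lem:phys}(a) and (b). For the first and last, the multipliers lie in $(0,1]$ because $\Lambda\subset\sB$ and $\mu(1+\eta)^2=1$. Hence $\pi_\omega$ is the output distribution of a physical process that we know explicitly.

The algorithm samples $\omega$, finds a labeling, and runs this process. It aborts if some cluster has no valid labeling, if a cluster has at least $\lceil\log_2(3N(1+\nu t)/\delta)\rceil$ bridges, or if the number of events exceeds $3/\delta$ times its mean. When $x$ exists, the first case never occurs, and each of the others has probability at most $\delta/3$. Without an abort, the exhaustive searches take polynomial time. Finally, evolution for time $\tau$ under a sum of $\Or(N)$ bounded one- and two-qubit Lindbladians can be implemented to error $\delta'$ by a circuit of size $\mathrm{poly}(N,\tau,1/\delta')$~\cite{kliesch}. We choose the precision so that all implementation errors sum to at most $\delta/3$.
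\end{proof}

\section{Hardness of learning}

\subsection{Encoding Boolean circuits}

Let $q=1+\eta/3$ and $\Lambda=\{q^k:k=-2,\dots,2\}\subset\sB$.

\begin{lemma}\label{lem:circuit}
Given a Boolean circuit of size $\ell$, one can construct in polynomial time an edge system $p$ on a square grid of side $\Or(\ell)$ with the following properties.
\begin{enumerate}
\item[(a)] $\Sol(p)\subseteq\Lambda^N$, and its elements correspond bijectively to the satisfying inputs.
\item[(b)] There is an edge $e_*=(i,j)$ such that $p_{e_*}$ does not involve $x_j$. Every solution has $x_i=1$ and $x_j=q^{b}$, where $b$ is the first input bit.
\item[(c)] There are $\zeta_0,C>0$, depending only on $\eta$ and $r$, such that every $y\in[r/2,2/r]^N$ with $\max_e|p_e(y)|\le\zeta\le\zeta_0$ is within $C\zeta$ of a solution in each coordinate.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $x_i=q^{k_i}$, with $k_i$ real for now. We use three kinds of edges.

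\emph{Pins.} The odd equation $x_i-q^{2k}/x_i=0$ forces $k_i=k$. Adding the even equation $x_ix_j=q^{k+k'}$ also forces $k_j=k'$.

\emph{Ratio edges.} For distinct integers $d,d'$, the even equation
\begin{equation}\label{eq:ratio}
\frac{x_i}{x_j}\Bigl(\frac{x_j}{x_i}-q^d\Bigr)\Bigl(\frac{x_j}{x_i}-q^{d'}\Bigr)=0
\end{equation}
forces $k_j-k_i\in\{d,d'\}$.

\emph{Copy edges.} A vertex of \emph{scale} $a\in\{1,2,-2\}$ stores a bit $b$ as $k=ab$. Let $i,j$ have distinct scales $a,a'$. Combine~\eqref{eq:ratio} for $\{d,d'\}=\{0,a'-a\}$ with the odd equation
\begin{equation}\label{eq:copy}
x_j=(1-\beta)x_i+\beta/x_i,\qquad \beta=\frac{q^{a'-a}-1}{q^{-2a}-1}\ne0 .
\end{equation}
This says that $x_j/x_i=1+\beta(x_i^{-2}-1)$, so the ratio determines $x_i$. The only solutions are $(k_i,k_j)=(0,0)$ and $(a,a')$. Thus both ends store a bit, and the bits agree.

\emph{Clauses.} Take three vertices that store $b_1,b_2,b_3$ at scales $1,2,-2$. Join them to a new vertex with exponent $k$ by ratio edges that impose
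\[
k-b_1\in\{0,2\},\qquad k-2b_2\in\{0,1\},\qquad k+2b_3\in\{1,2\}.
\]
The first two conditions are equivalent to $k=b_1+2b_2$. The third then holds exactly when $b_1+b_2+b_3=1$, and in that case $k\in\{0,1,2\}$.

\emph{Gates.} Given bits $b,b'$, the three clauses
\[
b+z+z_1=1,\qquad b'+z+z_2=1,\qquad z_1+z_2+z'=1
\]
have exactly one solution, with $z=\mathrm{NOR}(b,b')$ and $z'=\mathrm{XNOR}(b,b')$. Their incidence graph is a hexagon with three pendant vertices, so all variables are accessible from the outer face. Three XNOR gates give a planar crossover, since from $z'=\mathrm{XNOR}(b,b')$ we recover $b'=\mathrm{XNOR}(b,z')$ and $b=\mathrm{XNOR}(z',b')$.

\emph{Layout.} Rewrite the circuit with $\Or(\ell)$ NOR gates. Give each input and each gate a horizontal track, and bring the operands to each gate along vertical tracks. This is an $\Or(\ell)\times\Or(\ell)$ array of cells, each holding at most one wire, branching, crossing, or gate. Each of these pieces is a fixed planar graph of maximum degree three, with its terminals on the outer face. It can thus be drawn in a grid block of constant size, with disjoint lattice paths as edges. We refine the grid by a constant factor so that the paths are long and well separated.

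Each bit now occupies a tree of copy edges. With three scales available and long paths, we can give adjacent vertices distinct scales while meeting the prescribed scales next to the clauses. Pin the output bit to one, using an edge to an unused vertex. Pin every unused vertex to $k=0$ through an incident edge, pinning both ends if an edge is needed twice. Let $e_*$ join an unused vertex $i$ to a vertex $j$ of scale one that stores the first input, and let it carry the pin of $i$. All other edges have $p_e=0$. This proves (a) and (b).

For (c), the two roots of~\eqref{eq:ratio} in the variable $x_j/x_i$ are simple, as is the positive root of a pin. Together with~\eqref{eq:copy}, this shows that every pinned vertex and every wire vertex is within $\Or(\zeta)$ of an allowed value. The first ratio edge of a clause then places its vertex within $\Or(\zeta)$ of $\{1,q,q^2,q^3\}$. Round all coordinates to these values. At the rounded point every $|p_e|$ is $\Or(\zeta)$. There are finitely many edge types and finitely many rounded values, so $p_e$ lies in a fixed finite set. It must therefore vanish when $\zeta$ is small enough.
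\end{proof}

\subsection{The reduction}

\begin{theorem}[Hardness of learning]\label{thm:hard}
There are absolute constants $c_0,c>0$ for which the following holds. Fix rational numbers $0<\gamma\le c_0$ and $0<\eta\le c_0\gamma$. Fix nearest-neighbor Hamiltonians $H_0$ on the $n\times n$ grids, computable in time $\mathrm{poly}(n)$, with rational coefficients of modulus at most $1/2$. There is a family of models on these grids, each with a designated edge $e_*$, such that:
\begin{enumerate}
\item Each generator $\cL$ is a nearest-neighbor Lindbladian with $\|\cL+\ii[H_0,\cdot]\|=\Or(\gamma)$. The SPAM noise consists of single-qubit depolarizing channels of strength at most $2\eta$.
\item Each model is identifiable, and $\cL$ is $K$-stable with $K$ depending only on $\gamma,\eta,r$.
\item Let $J$ be the largest modulus of a two-body coefficient of $H_0$ on $e_*$. Suppose a learner, given $n$ and $e_*$, solves one of the following tasks with probability at least $2/3$ throughout the family:
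\begin{itemize}
\item estimate the Hamiltonian coefficients with support $e_*$ to error $c\gamma\eta$;
\item estimate all coefficients with support $e_*$ to error $c(J+\gamma)\eta$.
\end{itemize}
If its running time is $\mathrm{poly}(N)$, then $\NP\subseteq\BQP$. If it is $2^{o(\sqrt N)}$, then for every $\delta>0$, 3SAT on $v$ variables has a bounded-error quantum algorithm with running time $\Or(2^{\delta v})$.
\end{enumerate}
\end{theorem}

\begin{proof}
For each circuit with exactly one satisfying input, take the system $p$ of Lemma~\ref{lem:circuit}, its unique solution $x$, and the model $\sM_x$. The first statement was checked after~\eqref{eq:spam}. Identifiability follows from Theorem~\ref{thm:compile}.

For stability, let $\cL'$ be $\Delta$-compatible with $\cK^x$. Lemma~\ref{lem:rigid} gives $y\in[r/2,2/r]^N$ with $\|\cL'-\cK^y\|\le C\Delta$ and $|p_e(y)|\le C\sqrt\Delta$. If $C\sqrt\Delta\le\zeta_0$, then Lemma~\ref{lem:circuit}(c) and uniqueness give $\max_i|y_i-x_i|=\Or(\sqrt\Delta)$. Each coefficient of $\cK^y$ is a Lipschitz function of boundedly many $y_i$, so $\|\cL'-\cK^x\|=\Or(\sqrt\Delta)$. For larger $\Delta$, the bound $\|\cL'-\cK^x\|=\Or(1)$ suffices after increasing $K$.

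Either task reveals the first bit $b$ of the satisfying input. By Lemmas~\ref{lem:phys}(d) and~\ref{lem:circuit}(b), the coefficient $h_{ZZ}$ in the frame of $e_*$ takes one of two computable values, according to $b$. Since $J_3\ge0$, these differ by at least $\gamma\kappa\eta/12$. Likewise, by~\eqref{eq:create} with the roles of the two ends exchanged, the two possible values of $T_{Z_jY_i,X_i}$ differ by $2(J_3+\gamma\kappa)\eta/3$, where $J_3\ge J$. These two quantities are linear combinations, with bounded weights, of the coefficients in the first and second tasks respectively. For small enough $c$, the estimates therefore determine $b$.

Now let the learner have running time $T$. Given a uniquely satisfiable circuit of size $\ell$, construct $p$ and run the learner. Answer each of its experiments using Theorem~\ref{thm:sim} with error $1/(100T)$. The distribution of the whole adaptive transcript changes by at most $1/100$. Repeating, and permuting the inputs of the circuit, we find the satisfying input in quantum time $\mathrm{poly}(\ell,T)$, where $N=\Or(\ell^2)$. On an arbitrary circuit we impose the same time limit and check the answer.

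Valiant and Vazirani~\cite{VV} give a randomized polynomial-time reduction that preserves unsatisfiability and makes a satisfiable formula uniquely satisfiable with inverse-polynomial probability. Hence $T=\mathrm{poly}(N)$ implies $\NP\subseteq\BQP$.

If $T=2^{o(\sqrt N)}$, our algorithm takes time $2^{o(\ell)}$. For every $\delta>0$, the sparsification lemma~\cite{IPZ} writes a 3CNF formula as a disjunction of at most $2^{\delta v}$ such formulas on the same variables, each with $\Or_\delta(v)$ clauses, in time $2^{\delta v}\mathrm{poly}(v)$. Thus 3SAT with at most one solution can be solved in quantum time $\Or(2^{\delta v})$ for every $\delta>0$. The randomized isolation reduction of~\cite{CIKP} transfers this conclusion to general 3SAT.
\end{proof}

The reduction knows $H_0$, $p$, and $\cK$, so the theorem remains true if these are also given to the learner.

\begin{corollary}\label{cor:iff}
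There is a learner that estimates all coefficients of every $K$-stable nearest-neighbor Lindbladian on a square grid to error $\epsilon$, in every model of visibility $r$, in time $\mathrm{poly}(N,K,1/\epsilon)$, if and only if $\NP\subseteq\BQP$.
\end{corollary}

\begin{proof}
Necessity is Theorem~\ref{thm:hard}. If $\NP\subseteq\BQP$, then the search problem of Theorem~\ref{thm:upper} can be solved in quantum polynomial time, one bit of the solution at a time.
\end{proof}

\subsection{Fitting a physical model away from the boundary}

At an interior point of the physical set, one cannot generally identify the generator. One can still ask for some physical generator that explains the data.

\begin{corollary}\label{cor:interior}
In the setting of Theorem~\ref{thm:hard}, there are $\lambda,\Delta_0>0$, independent of $N$, with the following property. Add $\lambda(XX\cdot XX-\id)$ on every edge, in the frame of that edge. The resulting generators are interior points of the set of Lindbladians in $\mathcal V_G$. Unless $\NP\subseteq\BQP$, no polynomial-time learner outputs a $\Delta_0$-compatible Lindbladian with probability at least $2/3$ on all these models.
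\end{corollary}

\begin{proof}
Include the new terms in $\cF$. By~\eqref{eq:buffer}, the Kossakowski matrix of each edge term becomes positive definite, which gives an interior point. The new terms are Lindbladians fixed by every gauge, so the proof of Theorem~\ref{thm:sim} is unchanged. In Lemma~\ref{lem:rigid}, the only change is that $\alpha'_{XX,XX}\le\lambda+C\Delta$. The stability argument therefore gives $\|\cL'-\cL\|=\Or(\sqrt{\lambda+\Delta_0})$ for every $\Delta_0$-compatible $\cL'$. For small rational $\lambda,\Delta_0$ this is less than $c\gamma\eta$, and the reduction applies as before.
\end{proof}

The requirement of physicality is what makes this task hard. Preparation noise in these models is a product, so~\eqref{eq:dressed} lists the local transfer entries of the gauge transform $\cL^y$ with $y_i=1/s_{\{i\}}$. Fact~\ref{fact:local}(iii) recovers this possibly unphysical representative in nearly linear time.

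\section{Recognition and fragility of boundary-induced invariance}

The same construction limits what a general criterion for gauge invariance can achieve, even when the Lindbladian is given explicitly.

\begin{theorem}[Recognition]\label{thm:decide}
Consider nearest-neighbor Lindbladians whose coefficients have rational real and imaginary parts.
\begin{enumerate}
\item Given such a Lindbladian on a square grid, it is $\mathsf{coNP}$-hard to decide whether a specified Hamiltonian coefficient is gauge invariant.
\item Given an $\ell\times\ell$ unit cell, with $\ell$ part of the input, let $\cL_n$ be its periodic extension to the $n\ell\times n\ell$ torus. It is undecidable whether a specified Hamiltonian coefficient is gauge invariant at $\cL_n$ for all $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $H_0=0$, laboratory frames on all edges, and rational $\gamma,\eta$.

Given a formula $\phi$, form a circuit that accepts $(b,z)$ if either $b=1$ and $\phi(z)$ is true, or $b=0$ and $z=0$. Let $p$ be its edge system, and let $x$ be the solution for the all-zero input. We can compute the Lindbladian $\cK^x$ in polynomial time. By Theorem~\ref{thm:compile} and Lemma~\ref{lem:phys}(d), the coefficient $h_{ZZ}$ on $e_*$ is gauge invariant exactly when no solution has $b=1$. This happens exactly when $\phi$ is unsatisfiable.

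For the second statement, we use the theorem of Gurevich and Koryakov~\cite{GK}: it is undecidable whether a finite set of Wang tiles admits a periodic tiling, or equivalently tiles some square torus. Given a tile set, introduce a new blank color. In each unit cell, place a circuit whose inputs are a bit $b$ and four colors written in binary. It accepts if $b=1$ and the colors form a tile of the set, or if $b=0$ and all four colors are blank. Lay out the circuit as in Lemma~\ref{lem:circuit}, and extend the wires of each color to the corresponding side, where they join those of the adjacent cell.

On a torus of $n\times n$ cells, a blank cell forces all cells to be blank. The solutions therefore consist of one periodic blank solution $x$, together with one solution for each tiling by the original set. Put $\cL_n=\cK^x$. As above, $h_{ZZ}$ on the edge $e_*$ of a cell is gauge invariant exactly when the set does not tile the $n\times n$ torus.
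\end{proof}

Our last result concerns the perturbation question of~\cite{FST}. It needs no complexity assumption, and it shows why the guarantee in one dimension involves a stability condition.

\begin{theorem}[Fragility]\label{thm:fragile}
Fix $\gamma,\eta$ as in~\eqref{eq:params}. On every ring of $N\ge4$ qubits there is an identifiable model $\sM$, with a nearest-neighbor Lindbladian $\cL$ at which every coefficient is gauge invariant, such that the following holds. Adding one two-qubit Pauli error of rate $\lambda=\eta^{2^N}$ makes $\sM$ indistinguishable from a model $\sM'$ in which a Hamiltonian coefficient differs from that of $\cL$ by at least $\kappa\gamma\eta/8$. Distinguishing $\sM$ from $\sM'$ with success probability $2/3$ requires total evolution time at least $\eta^{-2^N}/3$.
\end{theorem}

\begin{proof}
Take $H_0=0$. On the edge $(i,i+1)$, for $1\le i<N$, impose the odd equation
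\begin{equation}\label{eq:newton}
x_i=\tfrac12\,(x_{i+1}+1/x_{i+1}).
\end{equation}
On the closing edge $e=(1,N)$, take $p_e=\ii(x_1-1/x_1)$. Equation~\eqref{eq:newton} is Newton's iteration for a square root. In the variables $z_i=(x_i-1)/(x_i+1)$ it reads $z_i=z_{i+1}^2$. The only solution is thus $x=(1,\dots,1)$. By Theorem~\ref{thm:compile}, the model $\sM=\sM_x$ is identifiable, and every coefficient is gauge invariant at $\cL=\cK$.

Now set $y_N=1+\eta$ and define the other $y_i$ by~\eqref{eq:newton}. Then $y\in[1,1+\eta]^N$ satisfies every equation except the one on $e$. Repeated squaring gives $y_1-1\le3(\eta/2)^{2^{N-1}}$, so
\[
|p_e(y)|\le2(y_1-1)\le\eta^{2^{N-1}}=\sqrt\lambda .
\]
Let $\cL_\lambda=\cL+\lambda(XX\cdot XX-\id)$, with the new term on $e$. Consider the Kossakowski matrix of the sum of this term and $\gamma(\Phi_e^y-\id)$. Its diagonal entry at $XX$ is $\lambda$, and the only other entry in that row is $\gamma\kappa\,p_e(y)$. By~\eqref{eq:buffer2}, the complementary block is at least $\gamma/30$ times the identity. The matrix is positive semidefinite because $\gamma^2\kappa^2|p_e(y)|^2\le\lambda\gamma/30$. All other terms of $\cL_\lambda^y$ are physical by Lemma~\ref{lem:phys}.

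Hence $\sM'=(\cL_\lambda^y,\rho_y,\mathcal E_y)$ is a model, and it is indistinguishable from $(\cL_\lambda,\rho_x,\mathcal E_x)$. By Lemma~\ref{lem:phys}(d), its coefficient $h_{ZZ}$ on $e$ exceeds that of $\cL$ by at least $\kappa\gamma\eta/4-\Or(\eta^8)\ge\kappa\gamma\eta/8$.

Finally, evolution under $\cL_\lambda$ is evolution under $\cL$ interrupted by $XX$ errors at Poisson rate $\lambda$. In total time $T$, the probability of any such error is at most $\lambda T$. The transcripts of $\sM$ and $\sM'$ are therefore within total variation distance $\lambda T$, and success probability $2/3$ requires $\lambda T\ge1/3$.
\end{proof}

\section{Conclusion}

Unknown SPAM noise obstructs Lindbladian learning in two ways. It can hide information, as earlier work established. It can also leave all the information in the data while making its extraction as hard as satisfiability. With trusted single-qubit control, the second obstruction occurs for nearest-neighbor qubits on a square grid, at arbitrarily weak noise. For stable generators on rings and strips it does not occur.

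Our lower bounds are worst-case statements, and the noise in the hard instances is finely structured. They do not exclude efficient protocols for particular boundary-induced invariants, such as those covered by the sufficient conditions of~\cite{FST}. They show that a general efficient protocol needs some assumption beyond identifiability and stability. It remains open whether hardness persists for natural random noise models, and whether it persists when the square-root stability bound is replaced by a linear one.

\appendix
\section{Proof of the cluster bound}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:cluster}]
Fix a qubit $i$ and a time $\tau$, and insert a cut at $(i,\tau)$. We explore the cluster of the segment that begins there, using \emph{fronts} that move along the time lines. Initially there is one front, at $(i,\tau)$ and moving forward.

In one step, we advance one front until it meets a cut, an end of the line, a point already explored, or a new bridge. In the first three cases the front is removed. In the last case we mark both ends of the bridge as explored and replace the front by three. One continues along the same line, and two leave the other end of the bridge in opposite directions. When no fronts remain, the whole cluster has been explored.

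On an unexplored part of a line, cuts occur at rate $\nu$ and undiscovered bridges at rate at most $4\gamma$, independently of the past exploration. Conditionally on that past, a step thus finds a bridge with probability at most
\[
\frac{4\gamma}{4\gamma+\nu}\le8\eta\le\frac1{16}.
\]
Each step uses up one front, and only $1+3j$ fronts have been created when $j$ bridges have been found. If the cluster has at least $k$ bridges, then $k$ of the first $3k$ steps find a bridge. This has probability at most $\binom{3k}{k}16^{-k}\le2^{-k}$.

Every segment begins at time zero or at a cut. By the Mecke formula~\cite[Theorem~4.1]{LP}, the expectation of a sum over the points of a Poisson process equals the integral, against its intensity, of the expectation with one point inserted. The expected number of segments in clusters with at least $k$ bridges is therefore at most $(N+N\nu t)2^{-k}$. Markov's inequality completes the proof.
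\end{proof}

\begin{thebibliography}{99}\small
\bibitem{franca} D.~Stilck Fran\c{c}a, L.~A. Markovich, V.~V. Dobrovitski, A.~H. Werner, and J.~Borregaard, ``Efficient and robust estimation of many-qubit Hamiltonians,'' \emph{Nat. Commun.} 15, 311 (2024).
\bibitem{arad} I.~Arad, Z.~Chen, N.~Guo, P.~Rebentrost, and Z.~Yu, ``Near-optimal learning of local Lindbladians,'' arXiv:2606.20535.
\bibitem{mobus} T.~M\"obus, T.~Bergamaschi, D.~Stilck Fran\c{c}a, and C.~Rouz\'e, ``Robust structure learning of $k$-local Lindbladians,'' arXiv:2606.23652.
\bibitem{zhou} T.~Zhou and W.~Gong, ``Characterizing arbitrary Lindbladian dynamics with a few Pauli measurements,'' arXiv:2607.23044.
\bibitem{nielsen} E.~Nielsen, J.~K. Gamble, K.~Rudinger, T.~Scholten, K.~Young, and R.~Blume-Kohout, ``Gate set tomography,'' \emph{Quantum} 5, 557 (2021).
\bibitem{FST} S.~T. Flammia, S.~D. Sinha, and Y.~Tong, ``Gauge freedom and efficient algorithms for Lindbladian learning,'' arXiv:2609.35265.
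\bibitem{chen} S.~Chen, Y.~Liu, M.~Otten, A.~Seif, B.~Fefferman, and L.~Jiang, ``The learnability of Pauli noise,'' \emph{Nat. Commun.} 14, 52 (2023).
\bibitem{sinha} S.~D. Sinha, ``Efficient and SPAM-robust ansatz-free Lindbladian learning,'' arXiv:2606.20706.
\bibitem{xu} Z.~Xu, G.~Liu, and S.~Chen, ``SPAM-robust learnability of quantum dynamics,'' arXiv:2611.05561.
\bibitem{cubitt} T.~S. Cubitt, J.~Eisert, and M.~M. Wolf, ``The complexity of relating quantum channels to master equations,'' \emph{Commun. Math. Phys.} 310, 383 (2012).
\bibitem{stark} C.~Stark, ``Learning optimal quantum models is NP-hard,'' arXiv:1510.02800.
\bibitem{saxe} J.~B. Saxe, ``Embeddability of weighted graphs in $k$-space is strongly NP-hard,'' \emph{Proc. 17th Allerton Conference}, 480 (1979).
\bibitem{schaefer} T.~J. Schaefer, ``The complexity of satisfiability problems,'' \emph{Proc. STOC}, 216 (1978).
\bibitem{mccoll} W.~F. McColl, ``Planar crossovers,'' \emph{IEEE Trans. Comput.} C-30, 223 (1981).
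\bibitem{aharonov} D.~Aharonov, ``Quantum to classical phase transition in noisy quantum computers,'' \emph{Phys. Rev. A} 62, 062311 (2000).
\bibitem{gap} T.~S. Cubitt, D.~P\'erez-Garc\'ia, and M.~M. Wolf, ``Undecidability of the spectral gap,'' \emph{Nature} 528, 207 (2015).
\bibitem{sturm} J.~F. Sturm, ``Error bounds for linear matrix inequalities,'' \emph{SIAM J. Optim.} 10, 1228 (2000).
\bibitem{kliesch} M.~Kliesch, T.~Barthel, C.~Gogolin, M.~Kastoryano, and J.~Eisert, ``Dissipative quantum Church--Turing theorem,'' \emph{Phys. Rev. Lett.} 107, 120501 (2011).
\bibitem{VV} L.~G. Valiant and V.~V. Vazirani, ``NP is as easy as detecting unique solutions,'' \emph{Theor. Comput. Sci.} 47, 85 (1986).
\bibitem{IPZ} R.~Impagliazzo, R.~Paturi, and F.~Zane, ``Which problems have strongly exponential complexity?'' \emph{J. Comput. Syst. Sci.} 63, 512 (2001).
\bibitem{CIKP} C.~Calabro, R.~Impagliazzo, V.~Kabanets, and R.~Paturi, ``The complexity of Unique $k$-SAT: An isolation lemma for $k$-CNFs,'' \emph{J. Comput. Syst. Sci.} 74, 386 (2008).
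\bibitem{GK} Yu.~Sh. Gurevich and I.~O. Koryakov, ``Remarks on Berger's paper on the domino problem,'' \emph{Siberian Math. J.} 13, 319 (1972).
\bibitem{LP} G.~Last and M.~Penrose, \emph{Lectures on the Poisson Process}, Cambridge University Press (2017).
\end{thebibliography}

\end{document}
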